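# Individualized Regression with Unknown Patches: A Generic Softmax Attention Head Determines Its Linear Tokenization

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention models cut each input into patches before relating the patches to one another, and existing recovery guarantees take this cut as known. This paper shows that it can be learned from one scalar response per sample. We study single-head Attention boosted Individualized Regression in which the $p\times d$ patch matrix is an unknown surjective linear image of the input, with $p$ and $d$ also unknown.

For softmax attention with $p\ge5$, $d\ge2$ and coefficients satisfying an explicit generic condition, the regression function determines the patches up to relabeling and a common change of basis. It therefore determines every sample's relation map and individualized coefficient. We recover them with time and sample size polynomial in the dimension, a condition number and the inverse accuracy. This requires a design with nondegenerate polynomial mass near the origin, such as a multivariate Laplace design.

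For linear attention with generic coefficients, $d\ge4$ and $p\ge d+2$, we recover the patches up to an additional, unavoidable rotation. The rate is $n^{-1/2}$ for every design with nondegenerate moments. Neither result assumes independent patches.

## 1 Introduction

Individualized regression lets the coefficient vary from sample to sample. Classical versions need an auxiliary variable to index the variation [11]. Yang, Cao and Feng [17] removed this need with Attention boosted Individualized Regression (AIR). Their model divides an image into patches and builds the individualized coefficient from a map of relations among the patches. In their brain MRI analysis, this map is read as a pattern of connections between regions.

One piece of prior knowledge remains, namely the division itself. An analyst must choose a block size or an atlas, and a sensor may record a mixture of several regions. It is natural to ask whether the patches and their relations are properties of the data or products of this choice. The covariates alone cannot decide the matter. Independent component analysis needs independent, essentially non-Gaussian sources [7], whereas dependence among regions is the reason for using attention. Sufficient dimension reduction [14] can find the span of the patch coordinates, but not their arrangement into patches.

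Recovery of attention has been studied extensively when the patches are given. For linear attention, [17] proved local convergence of alternating minimization, [12, 1] described the fibers and equations of the parametrization, and [18] gave a polynomial-time learner. For softmax attention, [6] learned from random Boolean inputs with matrix-valued outputs. More recently, [4] recovered a head from scalar queries on chosen token sequences, and [19] recovered heads acting on unknown orthogonal feature subspaces. All of these works know which coordinates form each token.

This paper treats the tokenization as an unknown linear map. For one head with generic coefficients, in the dimension ranges stated above, we prove identifiability and give polynomial-time algorithms that need no initialization. Softmax identifies the individual patches, while linear attention identifies them up to a rotation. The sample bound for softmax requires mass near the origin, and the bound for linear attention requires only moment conditions. To our knowledge, these are the first recovery guarantees for attention with an unknown tokenization.

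The softmax result comes from a consequence of normalization: the cubic Taylor term has a positive semidefinite derivative along exactly one ray. A semidefinite program finds this ray, and differentiation along it separates the patches.

Several supporting ideas are borrowed. Identifying networks from derivatives appears in [8]. We use orthogonal tensor decomposition [2], and the third moment of a simplex as in [3]. Our error bound for the semidefinite program is of the Hölder type studied in [16]. For linear attention we begin with Kayal's method of computing the Lie algebra of a polynomial [10]. Its application to matrix products in [13] requires linearly independent entries across the factors. That requirement fails here, because the same patch matrix occurs three times.

## 2 Individualized regression with unknown patches

We observe $n$ independent copies of $(\xi,y)\in\mathbb R^N\times\mathbb R$. Let $\mathcal R:\mathbb R^N\to\mathbb R^{p\times d}$ be linear and onto, with adjoint $\mathcal R^*$. For $W\in\mathbb R^{d\times d}$, $D\in\mathbb R^{p\times d}$ and $c_0\in\mathbb R^N$, define the patch matrix, the relation map and the individualized coefficient by

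$$X=\mathcal R(\xi),\qquad A(\xi)=g(XWX^\top),\qquad c(\xi)=c_0+\mathcal R^*\big(A(\xi)^\top D\big).\tag{1}$$

The known function $g$ is either the row-wise softmax or the identity. The model is

$$y=f(\xi)+\varepsilon,\qquad f(\xi)=\langle\xi,c(\xi)\rangle,\qquad \mathbb E(\varepsilon\mid\xi)=0.\tag{2}$$

When $\mathcal R$ cuts an image into blocks, this is model (6) of [17], and $c(\xi)$ is its coefficient in pixel coordinates. Here $\mathcal R,W,D,c_0,p$ and $d$ are all unknown.

Some ambiguity is inevitable. For invertible $T\in\mathbb R^{d\times d}$, consider

$$(X,W,D)\longmapsto\big(OXT,\ \lambda T^{-1}WT^{-\top},\ \lambda^{-1}ODT^{-\top}\big).\tag{3}$$

For softmax, $O$ is a permutation matrix and $\lambda=1$. For linear attention, $O$ is orthogonal and $\lambda\neq0$. The transformation preserves $c(\xi)$ and replaces $A(\xi)$ by $\lambda OA(\xi)O^\top$. Parameters related by (3) are called *equivalent*.

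## 3 Patches and attention

Write $x_k$ and $D_k$ for the rows of $X$ and $D$, viewed as column vectors, and let $\bar x$ be the mean of the $x_k$. With $\operatorname{sym}M=(M+M^\top)/2$, put

$$z_k=x_k-\bar x,\quad u_k=W^\top x_k,\quad \bar u=W^\top\bar x,\quad s=\sum_kD_k,\quad b_k=s^\top z_k,\quad L=\operatorname{sym}(D^\top XW).$$

Except for $s$, these are linear functions of $\xi$. Let $f_r$ be the homogeneous Taylor term of $f$ of degree $r$ at zero, and let $\partial_v$ denote the derivative in direction $v$.

For softmax, $A_{jk}$ is proportional in $k$ to $\exp(u_j^\top z_k)$. Expanding in these scores and using $\sum_kz_k=0$ gives $f=f_1+f_3+f_5+O(|\xi|^7)$. Here $f_1=\langle c_0,\xi\rangle+s^\top\bar x$, and

$$F_3:=pf_3=\sum_kz_k^\top Lz_k,\qquad F_5:=2pf_5=\sum_{j,k}(u_j^\top z_k)^2D_j^\top z_k.\tag{4}$$

**Proposition 3.1.** *Let $g$ be softmax and $p\ge2$. Suppose that $\mathcal R$ and $W$ are invertible and $s\ne0$. Let $v_0$ be the input whose patches all equal $W^{-\top}s$. Then the quadratic form $\partial_vf_3$ is positive semidefinite if and only if $v$ is a nonnegative multiple of $v_0$. Moreover,*

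$$\partial_{v_0}F_3=\sum_kb_k^2,\qquad \tfrac12\partial_{v_0}^2F_5=\sum_kb_k^3.\tag{5}$$

**Remark 3.2.** Semidefiniteness is preserved by every invertible linear change of coordinates. Hence $v_0$ can be found up to scale without knowing $\mathcal R$. The two power sums in (5) then reveal one linear form $b_k$ for each patch.

For linear attention, $f=\langle c_0,\xi\rangle+f_3$ with $f_3=\langle L,X^\top X\rangle$. This cubic is unchanged by rotations of the patches that fix the columns of $D$. We use that symmetry in place of Proposition 3.1.

## 4 Computation

Both algorithms first estimate Taylor coefficients by least squares. For softmax, we regress $y$ on the monomials of degrees 1, 3 and 5, using the samples with $|\xi|\le h$. For linear attention, we use degrees 1 and 3 and all samples. We then discard the directions along which $f_3$ is constant.

**Algorithm 1 (softmax).**

1. Find the ray of Proposition 3.1 by semidefinite programming.
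2. Recover $p$ and $b_1,\dots,b_p$ from (5) by tensor decomposition.
3. Solve a linear system for the inputs whose patches are all equal.
4. Differentiate along these inputs to obtain the centered patches $z_k$.
5. Evaluate $F_3$ and $F_5$ on disjoint groups of patches to obtain $D$, $W$ and $\bar x$.

**Algorithm 2 (linear attention).**

1. Solve the linear system for the infinitesimal symmetries of $f_3$.
2. Use them to recover the $p-d$ combinations of patches orthogonal to the columns of $D$, together with the map $L$.
3. Recover the remaining $d$ combinations and $(W,D)$ from the behavior of $f_3$ along $\ker L$.

The appendix specifies each step. Running times count arithmetic operations.

## 5 Theoretical analysis

Throughout, $\kappa\ge2$ is a known bound, $K=N\kappa$, and $C$ denotes absolute constants. We assume that $\|\mathcal R\|$, the norm of its pseudoinverse, $\|W\|$, $\|W^{-1}\|$ and $\|D\|$ are at most $\kappa$. In particular, $W$ is invertible.

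**Condition 5.1** (softmax). We have $p\ge5$ and $d\ge2$. The second singular value of $D$, the third largest row norm of $D$, and $|s^\top W^{-1}s|$ are at least $1/\kappa$.

**Condition 5.2** (linear attention). We have $d\ge4$ and $p\ge d+2$. The $d$-th singular value of $D$ is at least $1/\kappa$, and the eigenvalues of $(D^\top D)^{-1}\operatorname{sym}W$ differ pairwise by at least $1/\kappa$.

In the stated dimensions, each condition holds with some finite $\kappa$ for every surjective $\mathcal R$ and almost every $(W,D)$.

**Condition 5.3** (design). We have $\mathbb E(\varepsilon^2\mid\xi)\le\kappa$. Let $\phi$ be the vector of monomials used in Section 4.

(a) For softmax, there is a known $a\ge0$ such that, for all $0<h\le1$,
$$\mathbb P(|\xi|\le h)\le\kappa h^a,\qquad \mathbb E\big[\phi(\xi/h)\phi(\xi/h)^\top\mathbb 1\{|\xi|\le h\}\big]\succeq h^aI/\kappa.$$

(b) For linear attention, $\mathbb E|\xi|^{12}\le\kappa$ and $\mathbb E[\phi(\xi)\phi(\xi)^\top]\succeq I/\kappa$.

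Part (b) holds with finite $\kappa$ for every density with twelve moments. For part (a), consider $\xi=\rho\gamma$ with $\gamma\sim N(0,\Sigma)$ and an independent scale $\rho\ge0$. Then $a=1$ if $\rho$ is uniform on $[0,1]$. If $\rho^2$ is standard exponential, which gives the multivariate Laplace law, then $a=2$. In both cases $\kappa$ is polynomial in $N,\|\Sigma\|$ and $\|\Sigma^{-1}\|$ (Lemma A.3). A density that is continuous and positive at zero has $a=N$.

We say that an estimate has *error at most $\epsilon$* if it has the correct $p,d$ and lies within Euclidean distance $\epsilon$ of a parameter equivalent to the truth. We also require $T$, $\lambda$ and their inverses in (3) to be bounded by $K^C$. For $\epsilon\le1$, this implies, for every input,

$$\|\widehat A(\xi)-\lambda OA(\xi)O^\top\|+|\widehat c(\xi)-c(\xi)|\le K^C\epsilon\,(1+|\xi|^2).$$

**Theorem 5.4.** *Let $g$ be softmax and assume Condition 5.1.*

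*(i) Two parameters satisfying the condition, possibly with different $(p,d)$, are equivalent if their regression functions agree on a set of positive Lebesgue measure.*

*(ii) Given the coefficients of $f_1,f_3,f_5$ to error $\delta\le K^{-C}$, Algorithm 1 has error at most $K^C\delta^{1/4}$ with probability at least $0.99$. Its running time is polynomial in $K$ and $\log(1/\delta)$.*

*(iii) Under Condition 5.3(a), take $h=n^{-1/(a+14)}$ and $n\ge K^{C(a+1)}$. Then the error is at most $K^Cn^{-1/(2a+28)}$ with probability at least $0.9$.*

For bounded $a$, Theorem 5.4 gives polynomial sample complexity. It also shows that polynomially many noisy, nonadaptive queries suffice, since a learner who chooses the inputs can take $a=1$. Identifiability holds under any design with a density, including correlated Gaussian patches.

**Theorem 5.5.** *Let $g$ be the identity and assume Condition 5.2.*

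*(i) Two parameters satisfying the condition, possibly with different $(p,d)$, are equivalent if their regression functions agree on a set of positive Lebesgue measure.*

*(ii) Given the coefficients of $f_1,f_3$ to error $\delta\le K^{-C}$, Algorithm 2 has error at most $K^C\delta$ with probability at least $0.99$. Its running time is polynomial in $K$ and $\log(1/\delta)$.*

*(iii) Under Condition 5.3(b), if $n\ge K^C$, the error is at most $K^Cn^{-1/2}$ with probability at least $0.9$.*

The rotation in Theorem 5.5 does not affect $c(\xi)$. It can also be resolved when $\mathcal R$ is known to be a rearrangement of pixels. Each pixel is then sent by an equivalent tokenization to a rank-one matrix $(Oe_j)(T^\top e_l)^\top$. Two pixels belong to the same patch exactly when these matrices have the same column space.

**Remark 5.6.** Neither the requirement of three nonzero rows nor that of rank two can be dropped from Theorem 5.4. In both examples below, keep the $z_k$, replace $W$ by $-W$, change $\bar x$ to produce the stated queries, and adjust $c_0$.

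- If only $D_1$ and $D_2$ are nonzero, swap them and use the queries $u_1+u_2-u_j$. The function $f$ is unchanged.
- If $D_j=\alpha_js$ for all $j$, use the queries $2\sum_i\alpha_iu_i-u_j$. The terms $f_1,f_3,f_5$ are unchanged.

In each case the new parameter is not equivalent to the old one.

## 6 Discussion

We have shown that the patches of a generic attention head can be estimated together with its coefficients. Under our conditions, the individualized coefficient of AIR is a property of the regression function and needs no prior division of the image. With softmax, the same is true of the relation map, up to relabeling.

The results have limitations. They concern one head with invertible $W$ and no positional terms, so low-rank heads are not covered. The softmax sample bound is not polynomial for a plain Gaussian design, and its exponent is not claimed to be optimal. For linear attention, the range $p\le d+1$ remains open. The polynomial bounds have high degree, and we have not tested the algorithms numerically.

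## References

[1] Y. Alexandr, H. Duan, and G. Montúfar. Algebraic invariants of lightning self-attention. arXiv:2604.15632, 2026.

[2] A. Anandkumar, R. Ge, D. Hsu, S. Kakade, and M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 15, 2014.

[3] J. Anderson, N. Goyal, and L. Rademacher. Efficient learning of simplices. *COLT*, 2013.

[4] S. Bhattamishra, K. Shah, M. Hahn, and V. Kanade. Provably learning attention with queries. arXiv:2601.16873, 2026.

[5] B. Beauzamy, E. Bombieri, P. Enflo, and H. Montgomery. Products of polynomials in many variables. *J. Number Theory*, 36, 1990.

[6] S. Chen and Y. Li. Provably learning a multi-head attention layer. arXiv:2402.04084, 2024.

[7] P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36, 1994.

[8] M. Fornasier, J. Vybíral, and I. Daubechies. Robust and resource efficient identification of shallow neural networks by fewest samples. *Information and Inference*, 10, 2021.

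[9] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[10] N. Kayal. Affine projections of polynomials. *STOC*, 2012.

[11] T. Hastie and R. Tibshirani. Varying-coefficient models. *JRSS B*, 55, 1993.

[12] N. Henry, G. L. Marchetti, and K. Kohn. Geometry of lightning self-attention: identifiability and dimension. *ICLR*, 2025.

[13] N. Kayal, V. Nair, C. Saha, and S. Tavenas. Reconstruction of full rank algebraic branching programs. *CCC*, 2017.

[14] K.-C. Li. Sliced inverse regression for dimension reduction. *JASA*, 86, 1991.

[15] G. W. Stewart and J.-G. Sun. *Matrix Perturbation Theory*. Academic Press, 1990.

[16] J. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optimization*, 10, 2000.

[17] G. Yang, Y. Cao, and L. Feng. Attention boosted individualized regression. *NeurIPS*, 2024.

[18] M. Yau, E. Akyürek, J. Mao, J. Tenenbaum, S. Jegelka, and J. Andreas. Learning linear attention in polynomial time. *NeurIPS*, 2025.

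[19] Y. Zhang, Y. Zhu, Y. Yang, and P. He. Exact Hessian-commutant learning of orthogonal multi-head softmax attention. arXiv:2612.11244, 2026.

## Appendix A: Proofs

### A.1 Useful lemmas

We write $\alpha\lesssim\beta$ for $\alpha\le K^C\beta$. All polynomials have bounded degree, and their norm is the Euclidean norm of their coefficients. A matrix is *regular* if its norm is $\lesssim1$ and its nonzero singular values are $\gtrsim1$.

**Lemma A.1.** *On data of norm $\lesssim1$ known to error $\delta\le K^{-C}$, each of the following operations takes polynomial time and has error $\lesssim\delta$.*

*(a) Sums, products, linear substitutions, derivatives and coefficients of polynomials; reciprocals and square roots of numbers $\gtrsim1$.*

*(b) The rank, the pseudoinverse, and orthonormal bases of the kernel and range of a regular matrix, and its square root if it is positive semidefinite. Also the eigenvalues of a symmetric matrix, and an orthonormal basis of an eigenspace separated by a gap $\gtrsim1$. The error of a basis is its distance to the nearest exact basis.*

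*(c) Exact division of homogeneous polynomials, when the divisor has norm $\gtrsim1$.*

*(d) Interpolation from the nonnegative integer points whose coordinate sum is at most the degree; and computing $\pm P$ from $P^2$ when $\|P\|\gtrsim1$.*

*Proof.* Part (a) is immediate. For (b), discard singular values below a threshold $K^{-C}$ and apply the Weyl, Wedin and Davis–Kahan perturbation bounds [15].

Bombieri's inequality [5] gives $\|PQ\|\ge c\|P\|\|Q\|$ for homogeneous polynomials, where $c>0$ depends only on the degrees. Thus multiplication by the divisor is injective and regular, which proves (c).

In (d), interpolation is Newton's finite difference formula. It shows that $P^2\gtrsim1$ at the interpolation point where $P^2$ is largest. The Taylor polynomial of $\sqrt{P^2}$ at that point, of degree $\deg P$, equals $\pm P$. ∎

We describe the algorithms on exact data. Apart from two semidefinite programs, they consist of a bounded number of rounds of these operations. They are correct for every choice of orthonormal bases. A noisy run can therefore be compared with the exact run that makes the nearest choices, and Lemma A.1 controls its error.

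For the next lemma, let $\mathcal R$ be invertible and let $\mathcal M=\{\xi:z_1=\dots=z_p=0\}$. For $w\in\mathcal M$ we have $L(w)=\operatorname{sym}(s\,\bar u(w)^\top)$, and $w\mapsto\bar u(w)$ is a regular bijection onto $\mathbb R^d$. We also use the following inequality. For $e\neq0$ and $\hat e=e/|e|$,

$$|\operatorname{sym}(r\hat e^\top)e|=\tfrac12|e|\,\big|r+(r^\top\hat e)\hat e\big|\ge\tfrac12|r||e|.\tag{6}$$

**Lemma A.2.** *Let $g$ be softmax, $p\ge2$ and $|s|\gtrsim1$. Let $H(v)$ be the symmetric matrix of $\partial_vf_3$.*

*(a) $|v|\lesssim\|H(v)\|$ for all $v$.*

*(b) If $|v|\lesssim1$ and $H(v)\succeq-\eta I$ with $0\le\eta\le1$, then $|v-\theta v_0|\lesssim\eta^{1/4}$ for some $\theta\ge0$.*

*Proof.* Put $E_k=z_k(v)$. By (4),
$$\partial_vF_3(\xi)=\sum_k\big[z_k^\top L(v)z_k+2E_k^\top L(\xi)z_k\big].$$
For $w\in\mathcal M$ this gives $w^\top H(v)w=0$ and
$$p\,w^\top H(v)\xi=\sum_kE_k^\top L(w)z_k(\xi).$$
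The $z_k(\xi)$ range over all families with sum zero, and the vectors $L(w)E_k$ have sum zero. Choosing $\bar u(w)$ parallel to $E_k$ and using (6), we obtain

$$\operatorname{dist}(v,\mathcal M)\lesssim\max_k|E_k|\lesssim\max_{w\in\mathcal M,\,|w|=1}|H(v)w|.\tag{7}$$

Let $v'$ be the projection of $v$ onto $\mathcal M$, and put $u=\bar u(v')$. Then

$$\partial_{v'}F_3=\sum_kz_k^\top\operatorname{sym}(su^\top)z_k.\tag{8}$$

Hence $|v'|\lesssim\|H(v')\|\lesssim\|H(v)\|+|v-v'|$. Together with (7), this proves (a).

For (b), put $H=H(v)$. Since $H+\eta I\succeq0$, every unit $w\in\mathcal M$ satisfies
$$|(H+\eta I)w|^2\le\|H+\eta I\|\,w^\top(H+\eta I)w\lesssim\eta.$$
Thus $|v-v'|\lesssim\sqrt\eta$ by (7), and $H(v')\succeq-K^C\sqrt\eta\,I$.

The least eigenvalue of $\operatorname{sym}(su^\top)$, if negative, is $(s^\top u-|s||u|)/2$. Taking $z_1=-z_2$ and all other $z_k=0$ in (8) shows that $|s||u|-s^\top u\lesssim\sqrt\eta$. With $\theta=|u|/|s|$,
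$$|u-\theta s|^2=2\theta\,(|s||u|-s^\top u)\lesssim\sqrt\eta.$$
Since $\bar u(v_0)=s$, part (b) follows. ∎

*Proof of Proposition 3.1.* Moving by $tv_0$ adds $ts$ to every $u_j$ and fixes every $z_k$. Substitution in (4) gives (5), and hence semidefiniteness along $v_0$. The converse is Lemma A.2(b) with $\eta=0$. ∎

**Lemma A.3.** *With the sample sizes and bandwidth of Theorems 5.4 and 5.5, the following bounds hold with probability at least $0.95$. Under Condition 5.3(a), the estimated Taylor coefficients have error $\lesssim n^{-2/(a+14)}$. Under Condition 5.3(b), they have error $\lesssim n^{-1/2}$. Moreover, the two scale mixtures in Section 5 satisfy the design requirements of Condition 5.3(a) as stated.*

*Proof.* Multiply the softmax scores by $t$. The third derivative in $t$ of a weighted mean of values is a fourth joint cumulant. It is therefore bounded by $C\max|\text{score}|^3\max|\text{value}|$. Taylor's theorem gives $|f-f_1-f_3-f_5|\lesssim|\xi|^7$.

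Use the features $\phi(\xi/h)\mathbb 1\{|\xi|\le h\}$, whose squared norm is at most 3. Their empirical Gram matrix has mean squared Frobenius error at most $9\kappa h^a/n$. Since $nh^a\ge K^C$, it dominates $h^aI/(2\kappa)$ with probability at least $0.99$.

The empirical correlations of the features with the remainder and with the noise have expected norms $\lesssim h^{a+7}$ and $\lesssim(h^a/n)^{1/2}$. By Markov's inequality, the fitted coefficients have error $\lesssim h^7+(nh^a)^{-1/2}=2h^7$. Undoing the scaling costs at most $h^{-5}$, which gives the first bound. The linear case is the same argument, with no remainder and with $\mathbb E|\phi|^4\lesssim1$.

For the mixtures, $\mathbb P(|\xi|\le h)\le h^a\,\mathbb E|\gamma|^{-a}$. For the lower bound, restrict to $h/(2R)\le\rho\le h/R$ and $|\gamma|\le R$, where $R=C(1+\operatorname{tr}\Sigma)^{1/2}$. The first event has probability at least a constant times $(h/R)^a$. Expansion in Hermite polynomials shows that the Gaussian Gram matrix of the rescaled monomials has an inverse-polynomial least eigenvalue. By hypercontractivity and Cauchy–Schwarz, the restriction $|\gamma|\le R$ loses at most half of it. ∎

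### A.2 Proof of Theorem 5.4

Condition 5.1 implies $|s|\gtrsim1$. By Lemma A.2(a), the map $v\mapsto\partial_vf_3$ is regular with kernel $\ker\mathcal R$. Restricting to the orthogonal complement of this kernel, we may assume $N=pd$.

**Step 1: the semidefinite direction.** Let $\widehat H$ be formed from the given approximation of $f_3$. Solve
$$\text{maximize }\lambda_{\min}(\widehat H(v))\quad\text{subject to}\quad\operatorname{tr}\widehat H(v)=1,\quad|v|\le K^C$$
to accuracy $\delta$. This takes polynomial time [9].

The vector $v_*=v_0/\operatorname{tr}H(v_0)$ has norm $\lesssim1$. A slight rescaling of it is feasible, with value at least $-K^C\delta$. The solution $\hat v$ therefore satisfies $H(\hat v)\succeq-K^C\delta I$. Lemma A.2(b) and the trace constraint give $|\hat v-v_*|\lesssim\delta^{1/4}$. From now on we use the exact vector $v_*=\theta v_0$, where $\theta,1/\theta\lesssim1$.

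**Step 2: the forms $b_k$.** By (5), $H(v_*)$ is regular of rank $p-1$. This gives $p$, and hence $d$, $F_3$ and $F_5$.

Factor $\partial_{v_*}F_3(\xi)=|\tau\xi|^2$, where $\tau$ maps onto $\mathbb R^{p-1}$. The map $\tau\xi\mapsto\sqrt\theta\,(b_k(\xi))_k$ is an isometry onto $\mathbf 1^\perp$. Thus $\sqrt\theta\,b_k=\langle\psi_k,\tau\xi\rangle$ for vectors satisfying $\langle\psi_k,\psi_l\rangle=\mathbb 1\{k=l\}-1/p$.

By (5), $\frac12\partial_{v_*}^2F_5$ supplies the tensor $\sqrt\theta\sum_k\psi_k^{\otimes3}$. Its squared norm is $\theta(p-1)(p-2)/p$, so we obtain $\theta$ and $v_0$.

The vectors $\tilde\psi_k=(\psi_k,p^{-1/2})$ are orthonormal, and we know the cubic
$$\sum_k\langle\tilde\psi_k,(x,t)\rangle^3=\sum_k\langle\psi_k,x\rangle^3+3p^{-1/2}t|x|^2+p^{-1/2}t^3.$$
Contract its tensor with a standard Gaussian vector. The resulting matrix has eigenvectors $\tilde\psi_k$ and independent standard normal eigenvalues. By a union bound, all gaps exceed $1/(100p^2)$ with probability at least $0.99$. The last coordinate fixes the sign of each eigenvector. We obtain the $b_k$ up to relabeling.

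**Step 3: the subspace $\mathcal M$.** Put $q_k=z_k^\top Lz_k$ and
$$F_4:=\tfrac12\partial_{v_0}F_5=\sum_kb_kq_k.$$
Let $\mathcal V=\{b_1=\dots=b_p=0\}$. Let $\eta_k$ be the least-norm vector with $b_l(\eta_k)=\mathbb 1\{k=l\}-1/p$ for all $l$. On $\mathcal V$ we have $q_k=\partial_{\eta_k}F_4+F_3/p$. We therefore know the linear map
$$\Phi:\ w\in\mathcal V\longmapsto\big(\partial_wq_k|_{\mathcal V}\big)_{k\le p}.$$
We claim that $\Phi$ is regular with kernel $\mathcal M$. For $w\in\mathcal M$,

$$\partial_wq_k=r_kb_k,\qquad r_k:=\bar u(w)^\top z_k,\tag{9}$$

so $\Phi w=0$.

For the converse, let $\Pi$ be the orthogonal projection onto $s^\perp$. The map $x\mapsto\Pi W^\top x$ is a regular bijection of $s^\perp$. Indeed, suppose $W^\top x=r+ts$ with $x,r\perp s$. Then $t=-s^\top W^{-\top}r/(s^\top W^{-1}s)$, so $|x|\lesssim|r|$.

Now let $w\in\mathcal V$ and $E_k=z_k(w)$, so that $E_k\perp s$. Take distinct $i,j,k$, and let $\xi_1$ have patch matrix $(e_i-e_j)x^\top$ with $x\perp s$. Let $\xi_2\in\mathcal V$ have $z_k(\xi_2)=x'$, an arbitrary unit vector in $s^\perp$. Since $z_k(\xi_1)=0$, the coefficient of $t$ in $\partial_wq_k(\xi_1+t\xi_2)$ is
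$$2E_k^\top\operatorname{sym}\big((D_i-D_j)x^\top W\big)x'.$$
If $E_k\ne0$, choose $x$ with $\Pi W^\top x=E_k/|E_k|$. Then (6) gives

$$|\Pi(D_i-D_j)|\,|E_k|\lesssim\|\Phi w\|.\tag{10}$$

We have $\|D\Pi\|\ge\sigma_2(D)\gtrsim1$, and the rows of $D\Pi$ sum to zero. Hence some pair $i,j$ has $|\Pi(D_i-D_j)|\gtrsim1$, and (10) bounds every $E_k$ with $k\ne i,j$. For any third index $l$, one of the pairs $(i,l)$ and $(j,l)$ has at least half this separation. That bounds one of $E_i,E_j$, and $\sum_kE_k=0$ bounds the other. Thus $\operatorname{dist}(w,\mathcal M)\lesssim\|\Phi w\|$, which proves the claim and yields $\mathcal M$.

**Step 4: the centered patches.** Fix $w\in\mathcal M$, introduce a variable $t$, and put $\ell_k=b_k+t$. By (9) and $\sum_kr_k=0$, we know
$$R_w:=\partial_wF_4+2t\,\partial_wF_3=\sum_kr_k\ell_k^2.$$
Let $\partial_k$ be the derivative in direction $(\eta_k,1/p)$, so that $\partial_k\ell_l=\mathbb 1\{k=l\}$. Then $\partial_k^2R_w=2r_k+4r_k(\eta_k)\ell_k$ and $\partial_k^3R_w=6r_k(\eta_k)$. Consequently
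$$r_k=\tfrac12\partial_k^2R_w-\tfrac13\ell_k\,\partial_k^3R_w.$$

Apply this to an orthonormal basis $w_1,\dots,w_d$ of $\mathcal M$. We obtain $T^\top z_k$, where $T$ is the invertible regular matrix with columns $\bar u(w_l)$. After applying (3), we know every $z_k$, and $\bar u(w_l)=e_l$. The identity $b_k=s^\top z_k$ gives $s$.

**Step 5: the coefficients and the mean patch.** Fix $i\ne j$ and put $\zeta=e_i-e_j$. Since $p\ge5$, there is a vector $\zeta'$ with entries $2,-1,-1$ at three other indices and zero elsewhere. Its squares and its cubes both sum to 6.

For $x,x'\in\mathbb R^d$, let $\xi,\xi'$ be the least-norm inputs with centered patch matrices $\zeta x^\top$ and $\zeta'x'^\top$. Write $\omega_l=D_l^\top x'$. Evaluate (4) at $\xi+t\xi'$. The summands with $k\in\{i,j\}$ have degree at most 1 in $t$ for $F_3$, and at most 2 for $F_5$. The coefficient of $t^2$ in $F_3$ and that of $t^3$ in $F_5$ are therefore $6m_1$ and $6m_2$, where

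$$m_r=\sum_l\omega_l\big(\bar u(\xi)^\top x'+\zeta_l\,x^\top Wx'\big)^r.\tag{11}$$

These are known polynomials in $(x,x')$. Lagrange's identity eliminates $\bar u$:
$$(s^\top x')m_2-m_1^2=\sum_{l<l'}\Gamma_{ll'}(\zeta_l-\zeta_{l'})^2,\qquad\Gamma_{ll'}=(x^\top Wx')^2\omega_l\omega_{l'}.$$
Call this value $\Delta_{ij}$, and set $\Delta_{ii}=0$. The matrix of the quadratic form in $\zeta$ annihilates $\mathbf 1$. It therefore equals $-\frac12P\Delta P$, where $P=I-\mathbf 1\mathbf 1^\top/p$. Its off-diagonal entries are $-\Gamma_{ll'}$, so all $\Gamma_{ll'}$ are known.

The linear forms $\omega_l$ solve the following linear system in unknown forms $\omega'_l$:
$$\Gamma_{ij}\omega'_l=\Gamma_{il}\omega'_j\quad(i,j,l\text{ distinct}),\qquad\sum_l\omega'_l=s^\top x'.$$
This system is injective and regular. To see this, suppose that $\omega'$ has residual $\epsilon$ in the homogeneous system. For $j\ne l$, choose $i\notin\{j,l\}$ with $|D_i|\gtrsim1$. Bombieri's inequality gives $\|\omega_j\omega'_l-\omega_l\omega'_j\|\lesssim\epsilon$. Summing over $j$ gives $\|(s^\top x')\omega'_l\|\lesssim\epsilon$, and hence $\|\omega'_l\|\lesssim\epsilon$. Thus we obtain $D$.

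Dividing $\Gamma_{ij}$ by $\omega_i\omega_j$ for the two largest rows gives $(x^\top Wx')^2$, and hence $\pm W$. For each pair $i,j$, equation (11) reads
$$m_1=(\omega_i-\omega_j)\,x^\top Wx'+(s^\top x')\,\bar u(\xi)^\top x'.$$
Restrict to $x'\perp s$, for a pair with $|\Pi(D_i-D_j)|\gtrsim1$. The first term then has norm $\gtrsim1$ and determines the sign of $W$.

Subtracting that term and dividing by $s^\top x'$ gives $\bar u(\xi)$, for every pair. These inputs span $\mathcal M^\perp$ through a regular map, and $\bar u$ is already known on $\mathcal M$. Finally, $x_k=z_k+W^{-\top}\bar u$ gives $\mathcal R$, and $f_1-s^\top\bar x$ gives $c_0$.

Steps 2–5 use a bounded number of rounds of Lemma A.1, which proves (ii). Part (iii) follows from Lemma A.3. For (i), the regression functions are real analytic, so they have the same Taylor terms. An exact run then almost surely returns a parameter equivalent to both. ∎

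### A.3 Proof of Theorem 5.5

Put $m=p-d\ge2$. Rotate the patches so that $D=\binom{D_0}{0}$, and write $X=\binom YZ$ with $Z\in\mathbb R^{m\times d}$. Define $B=W^{-\top}D_0^\top Y$ and $G=W(D^\top D)^{-1}W^\top$. Then

$$f_3=F_0+\langle L,Z^\top Z\rangle,\qquad L=W^\top(\operatorname{sym}B)W,\qquad F_0=\langle L,B^\top GB\rangle.\tag{12}$$

The matrix $G\operatorname{sym}(W^{-1})$ is similar to $(D^\top D)^{-1}\operatorname{sym}W$. A change of basis $T$ in (3) sends $B$ to $T^\top BT$, and sends each of $G,W,L$ to $T^{-1}(\cdot)T^{-\top}$. We call $(\lambda^{-2}B,\lambda^4G,\lambda W)$ a *rescaling* of $(B,G,W)$.

**Lemma A.4.** *Let $B:\mathcal Y\to\mathbb R^{d\times d}$, $G\succ0$ and $W$ be invertible and regular, with $d\ge4$. Suppose that the eigenvalues of $G\operatorname{sym}(W^{-1})$ have gaps $\gtrsim1$. Given $L$ and $F_0$ in (12) to error $\delta\le K^{-C}$, one can compute a rescaling of $(B,G,W)$ to error $\lesssim\delta$, with $|\lambda|,1/|\lambda|\lesssim1$.*

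*Proof.* Let $S$ be the restriction of $B$ to $\ker L$. It is a bijection onto the skew-symmetric matrices. For $\xi\in\mathcal Y$ and $\eta\in\ker L$,

$$F_0(\xi+\eta)=F_0(\xi)+2\langle L(\xi),B(\xi)^\top GS(\eta)\rangle+\langle L(\xi),S(\eta)^\top GS(\eta)\rangle.\tag{13}$$

Since $L$ maps onto the symmetric matrices, we know $Q=S^\top GS$.

*Finding $S$ and $G$.* For $z\ne0$, the range of the positive semidefinite form $z^\top Qz$ is the space $\mathcal E_z$ spanned by the entries of $Sz$. Take distinct $z,z'\in\{e_1,\dots,e_d,\mathbf 1\}$. Then $\mathcal E_z\cap\mathcal E_{z'}$ is spanned by $z^\top Sz'$. In the coordinates $S_{ij}$, the other principal angles equal the angle between $z$ and $z'$, which is at least $\pi/3$. The intersection can therefore be computed by Lemma A.1(b).

This gives each $S_{ij}$ and each row sum $\sum_jS_{ij}$ up to a factor. Expanding the first row sum in the $S_{1j}$ yields $\mu S_{1j}$ with a common factor $\mu$. Expanding the $i$-th row sum and matching $S_{i1}=-S_{1i}$ yields every $\mu S_{ij}$.

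Evaluating $Q$ where $\mu S=e_ie_j^\top-e_je_i^\top$ gives $\mu^{-2}G$. After a rescaling and a known change of basis, we may assume $\mu=\pm1$ and $G=I$.

*Finding $M=W^{-1}$ modulo scalars.* The middle term of (13) gives
$$\Psi=\mu\,(BL-LB^\top).$$
Suppose that $u,v$ are orthonormal, $Lu=u$ and $Lv=-v$. Then
$$v^\top\Psi u=2\mu\,u^\top(\operatorname{sym}B)v=2\mu\,u^\top M^\top LMv.$$
Apply this with $L=uu^\top-vv^\top$, and again with $ww^\top$ added, where $w\perp u,v$. The difference gives $\mu(w^\top Mu)(w^\top Mv)$.

For fixed $w\ne0$, we thus know the quadratic form $u\mapsto\mu(w^\top Mu)^2$ on $w^\perp$ up to a multiple of the identity. The form has rank at most one and $\dim w^\perp\ge3$. Subtracting the second largest eigenvalue therefore removes that multiple.

By interpolation we obtain $\mu P^2$, where
$$P(w,u)=w^\top M\big(|w|^2u-(w^\top u)w\big).$$
For $i\ne j$,
$$P(e_i,e_j)=M_{ij},\qquad P(e_i+e_j,e_i-e_j)=2(M_{ii}-M_{jj}-M_{ij}+M_{ji}).$$
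So $P$ determines $M$ modulo scalar matrices, and the eigenvalue gaps imply $\|P\|\gtrsim1$. The sign of $\mu P^2$ gives $\mu$, and Lemma A.1(d) gives $\pm P$. The sign of $M$ is a rescaling. We may therefore take $\mu=1$ and $M=M_0+\tau I$, with $M_0$ known.

*Finding $\tau$.* If $L(\xi)=ww^\top$ with $|w|=1$, then
$$F_0(\xi+\eta)=|B(\xi)w+S(\eta)w|^2.$$
As $S(\eta)w$ ranges over $w^\perp$, the minimum over $\eta$ is $(w^\top Mw)^4$. This minimization has a regular Hessian.

Take four unit eigenvectors $w$ of $\operatorname{sym}M_0$, with eigenvalues $\nu_1,\dots,\nu_4$. We then know the four values $(\nu_i+\tau)^4$. Their third divided difference is $\sum_i\nu_i+4\tau$, which gives $\tau$. We now have $W$ and $\Lambda:=\operatorname{sym}B=M^\top LM$.

*Finding $B$.* The skew part $S'=B-\Lambda$ satisfies
$$S'L+LS'=\Psi-\Lambda L+L\Lambda.$$
This equation has a regular invertible operator whenever $L\succeq I/2$. Solve it at a point with $L=I$, and at its translates by $K^{-C}$ times each basis vector of $\mathcal Y$. Linearity then gives $B$. ∎

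For a linear map $J$, write $(J\cdot f_3)(\xi)=\langle\nabla f_3(\xi),J\xi\rangle$. When $N=pd$, let $\mathfrak g$ be the space of maps $(Y,Z)\mapsto(0,\Omega Z)$ with $\Omega$ skew-symmetric.

**Lemma A.5.** *If $N=pd$, the map $J\mapsto J\cdot f_3$ is regular with kernel $\mathfrak g$.*

*Proof.* By (12), $\mathfrak g$ lies in the kernel. Using a regular change of basis and a rotation in (3), assume that $G=I$ and $B=Y$.

Let $\|J\|\le1$ and $\|J\cdot f_3\|\le\epsilon$. Write $\approx$ for equality up to $K^C\epsilon$, on arguments of norm $\lesssim1$. We must show that $J$ is within $K^C\epsilon$ of $\mathfrak g$. Write
$$J(Y,Z)=(J_{11}Y+J_{12}Z,\ J_{21}Y+J_{22}Z),$$
and separate $J\cdot f_3$ by its degree in $Z$.

*Degree three.* We have $\langle L(J_{12}Z),Z^\top Z\rangle\approx0$. Take $Z=e_iz^\top+e_jz'^\top$ with $i\ne j$, and extract the part linear in $z$. This gives $L(J_{12}(e_iz^\top))\approx0$. After an error of order $K^C\epsilon$, we may assume that $J_{12}Z$ is always skew.

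*Degree one.* We now have
$$\big\langle L(Y),\ (J_{12}Z)^\top Y+Z^\top J_{21}Y\big\rangle\approx0.$$
Take $Z=e_iz^\top$, put $S=J_{12}Z$, and extract the part bilinear in the symmetric and skew parts of $Y$. Choose the symmetric part so that $L(Y)=uu^\top$, with $u\perp z$ a unit vector. We obtain $(Su)^\top(S'u)\approx0$ for every skew $S'$ of unit norm.

If $S\ne0$, its top singular value has multiplicity at least two. We can therefore choose $u$ with $|Su|=\|S\|$. Taking $S'=S/\|S\|$ gives $S\approx0$. Hence $J_{12}\approx0$, and then $(J_{21}Y)L(Y)\approx0$. Evaluating near a point with $L=I$ gives $J_{21}\approx0$.

*Degree two.* Let $z_j$ now denote the rows of $Z$, and write the $i$-th row of $J_{22}Z$ as $\sum_jU_{ij}z_j$. For $i\ne j$,
$$L(Y)U_{ij}+U_{ji}^\top L(Y)\approx0,\qquad L(Y)U_{ii}+U_{ii}^\top L(Y)\approx-L(J_{11}Y).$$
Setting $L(Y)=I$ in the first relation shows that $U_{ji}^\top\approx-U_{ij}$. Thus $U_{ij}$ nearly commutes with all symmetric matrices, and so it is nearly scalar.

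In the same way, $U_{ii}-U_{jj}$ is nearly skew and nearly scalar, so it is $\approx0$. Therefore $J_{22}Z\approx\Omega Z+ZU$ with $\Omega$ skew. Subtracting an element of $\mathfrak g$, we may assume that $J(Y,Z)=(J_{11}Y,ZU)$ and $J\cdot f_3\approx0$.

*The remaining part.* For small $t>0$, the cubic $f_3\circ e^{tJ}$ is within $K^Ct\epsilon$ of $f_3$. With $T_t=e^{tU}$, it has the form (12) with
$$B_t=T_t^{-\top}(e^{tJ_{11}}Y)T_t^{-1},\qquad G_t=T_tT_t^\top,\qquad W_t=T_tWT_t^\top.$$
Apply Lemma A.4 to these data. They are exact for $(B_t,G_t,W_t)$ and approximate for $(Y,I,W)$. Hence, for some $\lambda_t$,
$$(B_t,G_t,W_t)=(\lambda_t^{-2}Y,\ \lambda_t^4I,\ \lambda_tW)+O(K^Ct\epsilon).$$
For small $t$ we have $\lambda_t>0$. The identity $\det W_t=\det G_t\det W$ then gives $\lambda_t=1+O(K^Ct\epsilon)$. Dividing by $t$ and letting $t\to0$ yields
$$U+U^\top\approx0,\qquad UW+WU^\top\approx0,\qquad J_{11}Y\approx U^\top Y+YU.$$

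Thus $U$ is nearly skew and nearly commutes with $W$ and $W^\top$. It therefore nearly commutes with $\operatorname{sym}(W^{-1})$. That matrix has eigenvalue gaps $\gtrsim1$, so $U$ is nearly diagonal in its eigenbasis. Being nearly skew, $U\approx0$, and then $J_{11}\approx0$. ∎

*Proof of Theorem 5.5.* In the coordinates $(Y,Z)$, the elements of $\mathfrak g$ are skew. For a unit vector $v$, the symmetric map $J=vv^\top$ is at Frobenius distance 1 from $\mathfrak g$, and $J\cdot f_3=\langle v,\cdot\rangle\,\partial_vf_3$. Lemma A.5 gives $\|\partial_vf_3\|\gtrsim1$. As before, we can remove $\ker\mathcal R$ and assume $N=pd$.

Compute an orthonormal basis of $\mathfrak g$ using Lemma A.5. The common kernel of its elements is $\mathcal Y=\{Z=0\}$, and the sum of their ranges is $\mathcal Z=\{Y=0\}$. The matrices defining these subspaces are regular. Indeed, for the standard basis of $\mathfrak g$ in the coordinates $(Y,Z)$, both $\sum J^\top J$ and $\sum JJ^\top$ equal $m-1$ times the projection onto $\mathcal Z$. The dimensions of $\mathcal Y$ and $\mathcal Z$ give $d$ and $m$.

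For $\xi\in\mathcal Y$, we now know the quadratic form $\langle L(\xi),Z^\top Z\rangle$ on $\mathcal Z$. Maximize its least eigenvalue over $|\xi|\le1$, to within a factor of two. The optimum is $\gtrsim1$, and any such point $\xi_0$ serves equally well for exact and noisy data. Use the resulting form as the inner product on $\mathcal Z$. After a regular change of basis in (3), $L(\xi_0)=I$. The known forms then correspond to all operators $Z\mapsto ZL$ with $L$ symmetric.

Draw a standard Gaussian element of this space of operators. Up to a factor $\sqrt m$, the ordered eigenvalues of its matrix $L$ have density proportional to $\prod_{i<j}(\nu_i-\nu_j)e^{-|\nu|^2/2}$. Integration by parts in $\nu_1$ gives
$$\mathbb E\sum_{j\ge2}(\nu_1-\nu_j)^{-1}=\mathbb E\,\nu_1\le d.$$
So $\nu_1-\nu_2\ge1/(100d)$ with probability at least $0.99$.

An orthonormal basis of the top eigenspace has the form $o_1z^\top,\dots,o_mz^\top$, with $z$ a unit vector and the $o_i$ orthonormal. Choose operators $L_1,\dots,L_d$ of least norm that send $o_1z^\top$ to an orthonormal basis of $\{o_1z^\top L:L=L^\top\}$. Applying them to every $o_iz^\top$ gives the product basis $o_i(L_jz)^\top$. This determines $Z$ up to (3), and therefore $L$ and $F_0$.

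Lemma A.4 now supplies $(B,G,W)$. Set $Y=G^{1/2}B$, $D_0=G^{-1/2}W$ and $c_0=\nabla f_1$. By the definitions of $B$ and $G$, this differs from the truth only by (3).

All steps other than the choice of $\xi_0$ are operations of Lemma A.1, which proves (ii). Parts (i) and (iii) follow as in Theorem 5.4. ∎
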